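# Local Estimation of Heavy-Tailed $s$-Concave Densities: Maximum Likelihood versus Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pointwise relative error of estimators of an $s$-concave density on $\mathbb R^d$, for $-1/d<s\le0$. For $d\le3$ we prove that the maximum likelihood estimator (MLE) attains the local two-point lower bound up to a power of $\log n$, with the error truncated at one. The bound holds at all points simultaneously and for every density in the class, with no smoothness or moment assumption. An index that depends only on $n$ gives the same conclusion, for large $n$, relative to the union of the classes.

For $d\ge4$ this optimality fails. In every dimension, however, the MLE has small relative error down to half-space depth $(\log n)^C/n$. The Rényi divergence estimator lacks this property for every $d\ge2$ and every $-1/d<s<0$. Along a suitable sequence of densities, with probability bounded below, its relative error stays bounded away from zero at a point of depth at least $cn^{-1+|s|/7}$.

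## 1. Introduction

### 1.1. Overview

For $a,b>0$, let $M_s(a,b;\lambda)=((1-\lambda)a^s+\lambda b^s)^{1/s}$ if $s<0$, and let $M_0(a,b;\lambda)=a^{1-\lambda}b^\lambda$. Put $M_s=0$ if $ab=0$. A function $h:\mathbb R^d\to[0,\infty)$ is *$s$-concave* if
$$h((1-\lambda)x+\lambda y)\ge M_s(h(x),h(y);\lambda)\qquad(x,y\in\mathbb R^d,\ 0<\lambda<1).$$
Write $\mathcal S_s$ for the upper semicontinuous $s$-concave functions and $\mathcal P_s$ for the densities among them. The class $\mathcal P_0$ consists of the log-concave densities. The classes grow as $s$ decreases, and those with $s>-1/d$ together contain every Student density, including the ones without a mean.

Two estimators have been studied. For the MLE, Seregin and Wellner (2010) proved existence and consistency. Doss and Wellner (2016), Kur, Dagan and Rakhlin (2019) and Han (2021) obtained global rates, and Feng et al. (2021) proved global adaptation results for $s=0$. The second estimator, due to Koenker and Mizera (2010), is based on a Rényi divergence. Han and Wellner (2016) established its stability, its consistency in weighted norms and, for $d=1$, its limit distribution at smooth points.

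Han and Wellner pointed out that the lack of a usable characterization had prevented a local theory of the MLE for $s<0$. They suggested that the difficulty of estimation is governed by the convexity constraint, whatever the weight of the tails, and they asked whether either estimator adapts to special structure. The other published local results that we know are univariate and log-concave: Balabdaoui, Rufibach and Wellner (2009), Dümbgen and Rufibach (2009) and, for the tails, Ryter and Dümbgen (2024).

We test the suggestion of Han and Wellner at each density and each point separately. The benchmark is
$$\omega_s(f,x)=\sup\Big\{\Big|\log\frac{h(x)}{f(x)}\Big|:\ h\in\mathcal P_s,\ \|\sqrt h-\sqrt f\|_2\le n^{-1/2}\Big\}.\tag{1.1}$$
This is the largest relative change at $x$ that $n$ observations cannot reliably detect. It is a local form of the modulus of Donoho and Liu (1991), of the kind used by Cai and Low (2015) in univariate convex regression. For $d\le3$ we show that, with high probability, the MLE satisfies
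$$1\wedge\Big|\log\frac{\hat f_n(x)}{f(x)}\Big|\le C\Big(\frac{\log n}{1+ds}\Big)^{C}\omega_s(f,x)\qquad\text{for all $x$ with }f(x)>0,$$
where $C$ is absolute. So heavy tails cost the MLE at most logarithmic factors. For $d\ge2$ they can cost the Rényi estimator a power of $n$, however close the negative index $s$ is to zero.

The proof uses neither uniqueness nor a characterization of the MLE. It compares the likelihood of the estimator with that of two competitors, obtained by cutting a cap from its epigraph and by adding a point to it. Reducing likelihood comparisons to the discrepancy of convex sets is an idea of Carpenter et al. (2018), developed for global losses by Kur, Dagan and Rakhlin (2019) and Han (2021). The comparison of caps with symmetric regions goes back to Macbeath (1952); see also Bárány and Larman (1988).

Section 2 treats the MLE and Section 3 the Rényi estimator. Section 4 discusses what remains open. Proofs are in Sections 5 and 6.

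### 1.2. Notation

The observations $X_1,\dots,X_n$, $n\ge3$, are i.i.d. with law $P$ and density $f$, and $\mathbb Q_n$ is their empirical measure. We write $|F|$ for Lebesgue measure and $\|\cdot\|_M$ for the norm with unit ball $M$. The half-space depth of $x$ is
$$\operatorname{depth}(x)=\inf\{P(H):H\ni x\text{ a closed half-space}\}.$$
Put $\kappa=-s$ and $\Lambda=1/(1+ds)$, and let
$$q=\begin{cases}1,&d\le3,\\ (d-1)/2,&d\ge4,\ s\ge-1/(d+1),\\ d-2,&d\ge4,\ s<-1/(d+1).\end{cases}$$
Unless stated otherwise, positive constants $c,C$, and those implied by $\asymp$, depend only on $d$. They may change from line to line.

## 2. Local behavior of the maximum likelihood estimator

Call $\hat f_n\in\mathcal P_s$ an *approximate MLE* if $\sum_i\log\hat f_n(X_i)\ge\sum_i\log h(X_i)-1$ for all $h\in\mathcal P_s$. Every MLE is one.

### 2.1. A bound at every point

Define
$$D(x,\varepsilon)=\inf\Big\{\int(f-h):\ h\in\mathcal S_s,\ h\le f,\ h(x)\le e^{-\varepsilon}f(x)\Big\}.$$
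This is the mass that must be removed from $f$ to lower its value at $x$ by the factor $e^{-\varepsilon}$.

**Theorem 2.1.** *Let $d\ge1$, $-1/d<s\le0$, $f\in\mathcal P_s$ and $\tau\ge\log n$. Put $A=C(\Lambda\tau)^C$, with $C=C(d)$ large enough. With probability at least $1-e^{-\tau}$, every approximate MLE satisfies*
$$\big|\log(\hat f_n(x)/f(x))\big|\le2\varepsilon$$
*for all $x\in\mathbb R^d$ and $0<\varepsilon\le1/C$ such that $n\varepsilon^qD(x,\varepsilon)\ge A$.*

When $n\ge A$, the proof also shows that the likelihood is bounded on this event, so approximate MLEs exist. In the statements below, the constant in $A$ may be enlarged.

**Corollary 2.2.** *On the same event, for all $x$ with $n\operatorname{depth}(x)\ge A$,*
$$\Big|\log\frac{\hat f_n(x)}{f(x)}\Big|\le\Big(\frac{A}{n\operatorname{depth}(x)}\Big)^{1/(d+1+q)}.$$

Up to the factor $A$, this range of depths cannot be extended. A point of depth below $1/n$ lies outside the convex hull of the sample with probability at least $1/4$, and the MLE then vanishes there.

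### 2.2. Pointwise optimality

If $h$ is admissible in (1.1), the $n$-fold products of $f$ and $h$ have Hellinger affinity at least $1/2$. Le Cam's inequality then gives the following lower bound. For each $w<\omega_s(f,x)$ there is $h\in\mathcal P_s$ such that every estimator of the log-density at $x$ errs by at least $w/2$ with probability at least $1/16$, under $f$ or under $h$. Our main result matches this.

**Theorem 2.3.** *Let $d\le3$, $-1/d<s\le0$ and $f\in\mathcal P_s$. On the event of Theorem 2.1, every approximate MLE satisfies*
$$1\wedge\big|\log(\hat f_n(x)/f(x))\big|\le A\,\omega_s(f,x)\qquad\text{for all $x$ with }f(x)>0.$$

The dependence on $\Lambda$ is polynomial, which allows us to do without a known index. Let $\omega(f,x)$ be (1.1) with $\mathcal P_s$ replaced by $\bigcup_{s>-1/d}\mathcal P_s$.

**Corollary 2.4.** *Let $d\le3$, and let $\hat f_n$ be an approximate MLE for the index $s_n=-(1-1/\log n)/d$. Suppose that $f\in\mathcal P_s$ for some $-1/d<s\le0$, and that $\log n\ge1/(1+ds)$. With probability at least $1-1/n$,*
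$$1\wedge\big|\log(\hat f_n(x)/f(x))\big|\le C(\log n)^C\,\omega(f,x)\qquad\text{for all $x$ with }f(x)>0.$$

The restriction on the dimension is necessary.

**Proposition 2.5.** *Let $d\ge4$ and $-1/d<s\le0$, and let $f$ be uniform on the unit ball. For large $n$ we have $\sup_{\|x\|\le1/2}\omega_s(f,x)\le Cn^{-1/2}$. However, with probability at least $1/7$, every MLE satisfies*
$$\sup_{\|x\|\le1/2}\big|\log(\hat f_n(x)/f(x))\big|\ge cn^{-2/(d+1)}.$$

### 2.3. Explicit rates

Let $0<\varepsilon\le1$. Suppose that, for all $y$ in a symmetric set $N$,
$$f(x\pm y)\ge f(x)/e\quad\text{and}\quad M_s\big(f(x+y),f(x-y);\tfrac12\big)\ge e^{-\varepsilon/2}f(x).$$
Any $h$ admissible for $D(x,\varepsilon)$ then satisfies $h\le e^{-\varepsilon/2}f$ at one of the points $x\pm y$. Hence
$$D(x,\varepsilon)\ge c\,\varepsilon f(x)|N|.\tag{2.1}$$

**Example 2.6.** Let $d\le3$. Taking $N$ to be a ball in (2.1) gives the following rates, up to logarithms and constants depending on $f$.

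1. If $f$ is positive and $C^2$ near $x$, the radius is $c\sqrt\varepsilon$ and the rate is $n^{-2/(d+4)}$. Seregin and Wellner (2010, Section 2.6) conjectured this rate for $d=2,3$.
2. If $f^s$ (or $\log f$, when $s=0$) is affine near $x$, the radius is constant and the rate is $n^{-1/2}$.
3. Let $f$ be a Student density with any $\nu>0$ degrees of freedom, and use the estimator of Corollary 2.4. The radius is $c\sqrt\varepsilon\,(1+\|x\|)$. The relative error is at most $\big((1+\|x\|)^\nu/n\big)^{2/(d+4)}$, simultaneously for all $\|x\|\le n^{1/\nu}/(\log n)^{C_\nu}$. The largest observation has order $n^{1/\nu}$.

## 3. Local behavior of the Rényi divergence estimator

Let $s<0$ and $r=-1/s$. The Rényi estimator is $\tilde f_n=\tilde g_n^{-r}$, where $\tilde g_n$ minimizes
$$\int g\,d\mathbb Q_n+\frac1{r-1}\int g^{1-r}\,dx\tag{3.1}$$
over nonnegative closed convex functions that are infinite outside the convex hull of the sample. The minimizer exists and is unique when that hull has nonempty interior (Koenker and Mizera, 2010, Theorem 4.1).

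**Theorem 3.1.** *Let $d\ge2$ and $-1/d<s<0$. There are $c=c(d,s)>0$ and densities $f_n\in\mathcal P_s$ with the following property for large $n$. If the sample is drawn from $f_n$, then with probability at least $c$ there is a point $x$ with*
$$n\operatorname{depth}(x)\ge c\,n^{|s|/7}\qquad\text{and}\qquad\big|\log(\tilde f_n(x)/f_n(x))\big|\ge1/10.$$

By Corollary 2.2, the relative error of the MLE at all points of this depth is at most a negative power of $n$, with probability at least $1-1/n$. The density varies with $n$, so there is no conflict with the limit theorems of Han and Wellner (2016).

## 4. Discussion

### 4.1. The role of extreme observations

An observation enters (3.1) through $g(X_i)$, and it enters the log-likelihood through $\log g(X_i)$. The density in Theorem 3.1 has many disjoint caps, each with a polynomial tail. Some cap therefore receives an observation whose term in (3.1) outweighs the mass nearby. The theorem does not decide whether the Rényi estimator is optimal at a point fixed in advance, or when $d=1$.

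### 4.2. Further questions

We have not optimized the logarithmic factors, and we do not address computation. Corollary 2.4 attains the modulus of the union of the classes, which can exceed that of the smallest class containing $f$. For $d\ge4$ and $s\ge-1/(d+1)$, Proposition 2.5 and (2.1) show that $q$ cannot be decreased. For $d\ge4$ and smaller $s$, we do not know the best exponent.

## 5. Proofs

### 5.1. Epigraphs

Let $\psi(v)=(1+\kappa v)^{-1/\kappa}$, with $\psi(v)=e^{-v}$ if $\kappa=0$. Put $\psi(\infty)=0$, and $\psi(v)=\infty$ if $1+\kappa v\le0$. Each $h\in\mathcal S_s$ equals $\psi(g)$ for a closed convex function $g$. For $z=(x,v)$ with $1+\kappa v>0$, write
$$u(z)=\psi(v),\qquad\sigma(z)=1+\kappa v=u^{-\kappa},\qquad p(z)=u/\sigma,\qquad d\mu=p\,dx\,dv=dx\,du.$$
The epigraph of $g$ is the convex set $K_h=\{z:u(z)\le h(x)\}$, and $\mu(K_h)=\int h$. "Upward" means increasing $v$, and $\pi$ is the projection $z\mapsto x$. Multiplying $u$ by a constant is an affine map of $z$.

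We use three elementary facts:
$$\frac{v'-v}{\sigma'}\le\log\frac u{u'}\le\frac{v'-v}{\sigma}\qquad(v<v'),\tag{5.1}$$
$$p\,\sigma^{d+1}=u\,\sigma^d=u^{1/\Lambda},\tag{5.2}$$
$$\psi(h)^a(1+\kappa h)^{-b}\le(1+ah/N)^{-N}\qquad(h,b\ge0,\ a>0,\ 0<N\le a/\kappa+b).\tag{5.3}$$
The last is Bernoulli's inequality. By (5.1), changing $v$ by an amount in $[-\sigma/2,C\sigma]$ changes $u$, $\sigma$ and $p$ by bounded factors.

The *layers* are the convex sets $Z_j=\{e^{j-1}<u\le e^j\}$, and $\sigma_j=e^{-\kappa j}$. Throughout, $L$ is an integer exceeding a large constant, so constants can be absorbed into powers of $L$.

**Lemma 5.1.** *Let $|j|\le5L$ and $|\log u(z)|\le5L$. Define $\lambda_j$ by $\lambda_j/(1-\lambda_j)=\sigma_j/(L\sigma(z))$, and let $T_jy=(1-\lambda_j)y+\lambda_jz$. If $|\log u(y)-j|\le2$, then*
$$\sigma(T_jy)\asymp(1-\lambda_j)\sigma(y)\asymp L\lambda_j\sigma(z).$$
*Moreover, $\mu(T_jS)\ge c\mu(S)$ for every Borel set $S$ of such points.*

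*Proof.* The first claim follows from $\sigma(T_jy)=(1-\lambda_j)(\sigma(y)+\sigma_j/L)$. By (5.1),
$$v(T_jy)-v(y)\le CL\lambda_j\sigma(z)\le C\sigma(y),$$
so $u(T_jy)\ge cu(y)$. Now (5.2) gives $(1-\lambda_j)^{d+1}p(T_jy)\ge cp(y)$. ∎

### 5.2. Two deterministic bounds

In this subsection $\Omega$ is a convex body, $Q$ is a probability measure on $\Omega$, and $\eta\ge e^{-L}$. The functions $f=\psi(g)$ and $\hat f=\psi(\hat g)$ belong to $\mathcal S_s$ and vanish off $\Omega$, and $dP=f\,dx$. We assume:

**(A1)** $|\Omega|\le e^L$, $\ e^{-L}\le f\le1$ on $\Omega$, $\ \hat f\le e^L$, and $\frac12\le\int f\wedge\hat f\le\int f\le1$.

**(A2)** For all convex Borel sets $F\subset\Omega$, all $j\in\mathbb Z$ and all $0<\varepsilon\le1$,
$$\Big|\int_F(1\wedge e^j/f)\,d(Q-P)\Big|\le\varepsilon e^j|F|+\eta\varepsilon^{-q}.$$

**(A3)** With $\mathcal L(h)=\int\log h\,dQ-\int h$, we have $\mathcal L(h)\le\mathcal L(\hat f)+\eta$ for every $h\in\mathcal S_s$ that vanishes off $\Omega$ and has positive integral.

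Split $F$ into the sets $F\cap\{e^{j-1}<f\le e^j\}$. Each is a difference of two nested convex sets of volume at most $e^{1-j}P(F)$. Applying (A2) with $\varepsilon/(CL)$ gives
$$|Q(F)-P(F)|\le\varepsilon P(F)+L^C\eta\varepsilon^{-q}.\tag{5.4}$$

Write $K=K_f$, $\hat K=K_{\hat f}$ and $K^\varepsilon=K_{e^{-\varepsilon}f}$. The first bound controls overestimation.

**Proposition 5.2.** *Assume (A1)–(A3). Let $\ell\le g$ be affine, and suppose that the cap $S=\hat K\cap\{v<\ell(x)\}$ has height $H=\sup_S\log(u/\psi(\ell))>0$. Then*
$$\mu(S)\le L^C\eta\,(H\wedge1)^{-q}.$$

*Proof.* Let $a=\psi(\ell)\ge f$. On $S$ we have $e^{-L}\le a<u\le e^L$, so $H\le2L$. Choose $z\in S$ with $\log(u/a)\ge H/2$. By (5.1), $\ell-v\ge H\sigma(z)/2$ at $z$.

By Lemma 5.1, $\ell-v\ge cH\sigma/L$ on $T_j(S\cap Z_j)\subset S$. So $\log(u/a)>t_0:=c(H\wedge1)/L$ on this set. Summing over the layers,
$$\mu(S)\le CL\,I,\qquad I=\int(\hat f-e^{t_0}a)_+.$$

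The function $\phi=\log(\hat f/a)$ has convex upper level sets. Apply (A3) to $\hat f\wedge e^{t_0}a$, and then apply (5.4) with $\varepsilon=t_0/2$ to these level sets:
$$I-\eta\le\int(\phi-t_0)_+\,dQ\le(1+t_0/2)\int(\phi-t_0)_+f+HL^C\eta t_0^{-q}.$$
Since $f\le a$, the last integral is at most $e^{-t_0}I$. Hence $t_0I/4\le\eta+HL^C\eta t_0^{-q}$. The claim follows because $q\ge1$ and $H\le2L(H\wedge1)$. ∎

The second bound controls underestimation, and it is the main step.

**Proposition 5.3.** *Assume (A1)–(A3). If $0<\varepsilon\le1$ and $B\subset K^\varepsilon\setminus\hat K$ is convex, then*
$$\mu(B)\le L^C\eta\,\varepsilon^{-q}.$$

*Proof.* Suppose that $\mu(B)\ge L^{C_0}\eta\varepsilon^{-q}$. We contradict (A3) for large $C_0$. No other constant below depends on $C_0$.

**Step 1: a box across the boundary of $\hat K$.** The part of $K$ where $u\le e^{-3L}$ has measure at most $e^{-2L}$. So $B$ contains a convex body $B_0$, lying in one layer, with $\mu(B_0)\ge c\mu(B)/L$. By (A1), $K^\varepsilon\cap\hat K$ contains such a body $B_1$ with $\mu(B_1)\ge c/L$. We may take $u\ge e^{-3L}$ on both.

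Let $B_\lambda=(1-\lambda)B_0+\lambda B_1\subset K^\varepsilon$. By (5.1), $u$ varies by a bounded factor on $B_\lambda$. The function $p^{-1/(d+1)}$ is convex, because $\kappa<1/d$. The Brunn–Minkowski inequality therefore gives $\mu(B_\lambda)\ge c\mu(B)/L$. By continuity, we can choose $\lambda$ so that exactly half the volume of $B_\lambda$ lies in $\hat K$.

In John's position for $B_\lambda$, the convex set $B_\lambda\cap\hat K$ contains a ball of radius $c$, with center $b$ say. Also, some point of $B_\lambda\setminus\hat K$ is at distance at least $c$ from $\partial B_\lambda$. Let $z_0$ be the point where the segment from $b$ to that point leaves $\hat K$, and put $a=z_0-b$. A small cube in these coordinates gives a symmetric parallelepiped $M$ with
$$b+M\subset\hat K,\qquad z_0+M\subset B_\lambda\subset K^\varepsilon,\qquad a\in CM,\qquad\mu_*:=p_*|M|\ge c\mu(B)/L.$$
Here $u_*,\sigma_*,p_*$ are the values at $z_0$.

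Let $\theta$ be the largest number with $(0,\theta\sigma_*)\in M$, and put $\delta=\varepsilon+\theta$. Then $\delta\le C$, and
$$v-g(x)\ge c\delta\sigma_*\ \text{ on }z_0+M/2,\qquad u_*|\pi M|\ge\frac{\mu_*}{2\delta}.\tag{5.5}$$
The first inequality holds because $z-(0,\theta\sigma_*/2)\in K^\varepsilon$ for such $z$. The second holds because the central vertical chord of $M$ is its longest. Set
$$\Xi=\frac{\eta}{\mu_*\delta^q}\le CL^{1-C_0}.$$

**Step 2: the competitor.** Let $z_t=z_0+ta$. Let $W_t$ be the closed convex hull of $\hat K\cup\{z_t\}$, and put $U_t=W_t\setminus\hat K$. These sets increase with $t$. Put $\rho=L^{-4}$. For $0\le t\le1/2$, convexity gives $z_{t+\rho/2}+\rho M/4\subset W_{t+\rho}$.

Let $y\in U_t$. Take a linear functional $\alpha$ with $\alpha(\cdot-b)\le1$ on $\hat K$ and $\alpha(y-b)>1$. Then $\alpha(z_t-b)>1$, and $|\alpha|\le1$ on $M$. So $\alpha(\cdot-b)>1$ on $z_{t+\rho/2}+\rho M/4$. This shows that $U_t$ is star-shaped about $z_t$, and that
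$$(1-\lambda)U_t+\lambda(z_{t+\rho/2}+\rho M/4)\subset U_{t+\rho}\qquad(0\le\lambda\le1).\tag{5.6}$$

A supporting functional at $z_0$ shows in the same way that $U_\rho\supset z_{\rho/2}+\rho M/4$. Thus $\mu(U_\rho)\ge L^{-C}\mu_*\ge e^{-2L}$. On the other hand, $\mu(U_t)\le e^{2L}$ as long as $z_t\in z_0+M$. Hence some $t\in\{\rho,2\rho,\dots,6L\rho\}$ satisfies
$$\mu(U_{t+\rho})\le2\mu(U_t).\tag{5.7}$$

Fix this $t$. Write $U=U_t$ and $W_t=K_w$, so that $w$ is admissible in (A3). We have
$$\delta\mu(U)\ge L^{-C}\eta/\Xi.\tag{5.8}$$
The set $U'=U\cap\{u>e^{-4L}\}$ satisfies $\mu(U\setminus U')\le e^{-3L}\le\delta\mu(U)/L^3$. Define the gain and the loss by
$$G=\int_U\big((f/u)\wedge e-1\big)_+\,d\mu,\qquad J=\int_U(1-f/u)_+\,d\mu.$$

**Step 3: sweeping $U$ by tangent segments.** Write points as $b+\xi a+r\vartheta$, where $r\ge0$ and $\vartheta$ is a unit vector orthogonal to $a$. For fixed $\vartheta$, let $\varphi(r)=\sup\{\xi:b+\xi a+r\vartheta\in\hat K\}$. This function is concave, and $\varphi(0)=1$. Up to a null set, $U_{t'}$ is given by $\varphi(r)<\xi\le\varphi_{t'}(r)$, where
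$$\varphi_{t'}(r)=\sup_{0\le\lambda<1}\Big\{(1-\lambda)\,\varphi\Big(\frac r{1-\lambda}\Big)+\lambda(1+t')\Big\}.$$
The graph of $\varphi_{t'}$ follows the tangent from $(0,1+t')$ until it touches the graph of $\varphi$, at some $r_{t'}\in(0,\infty]$. As a function of $t'$, $\varphi_{t'}(r)$ is convex, with derivative $(1-r/r_{t'})_+$ almost everywhere. The volume element is proportional to $r^{d-1}dr\,d\xi\,d\vartheta$.

It follows that $\mu|_U$ is a mixture of measures carried by tangent segments that start at points $z=z_{t'}$, $0<t'\le t$. A bounded segment has the form $y_\lambda=(1-\lambda)y_0+\lambda z$ with $y_0\in\hat K$. It carries a multiple of
$$dm=p(y_\lambda)\,\lambda(1-\lambda)^{d-1}\,d\lambda.$$
An unbounded segment points in a recession direction of $\hat K$, that is, upward, so it lies in $K$. Only bounded segments with $y_0\notin K$ can contribute to $J$. For these, $e^{-L}\le u(y_0)\le e^L$.

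**Step 4: the loss at one point.** Consider such a segment. Let $y=y_\lambda$, $0<\lambda<1$, and suppose that $\gamma=1\wedge\log(u/f)$ is positive at $y$. By (5.1), there is an affine $\ell\le g$ such that $\Delta=\ell-v$ satisfies $\Delta(y)\ge\gamma\sigma(y)/2$. Fix $c_1\le1/2$ with $c_1a\in M/4$, and put
$$Y=\Big\{y+\zeta(y-z'):\ \frac{\lambda}{2L^2}\le\zeta\le\frac\lambda{L^2},\ \ z'=z+c_1a-\tfrac12c_1k,\ \ k\in M\Big\}.$$
This set has four properties.

* $\Delta\ge\Delta(y)$ on $Y$. Indeed, $z'\in z_0+M\subset K$, so $\Delta(z')\le0$.
* $u\asymp u(y)$ on $Y$. Indeed, (5.1) and $\lambda\sigma_*\le C\sigma(y)$ give $\zeta|v(y)-v(z')|\le C\sigma(y)/L$.
* $Y\subset\hat K$. With $\tilde\lambda=\lambda-\zeta(1-\lambda)$, a point of $Y$ minus $b$ equals
$$(1-\tilde\lambda)(y_0-b)+\big(\tilde\lambda(1+t')-\zeta c_1\big)a+\tfrac12\zeta c_1k.$$
The three vectors lie in $\hat K-b$. The coefficients are nonnegative, and their sum $1+\tilde\lambda t'-\zeta c_1/2$ is at most one because $t'\le6L^{-3}$.
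* $|\pi Y|\ge L^{-C}\lambda^dR\,|\pi M|$, where $R=1+\|\pi y-\pi z\|_{\pi M}$. Indeed, varying $\zeta$ produces at least $cR$ disjoint translates of $c\lambda L^{-2}\pi M$.

Translating $Y$ upward by less than $\gamma\sigma(y)/2$ keeps it in the cap $\hat K\cap\{\Delta>0\}$. So this cap has measure at least $c\gamma u(y)|\pi Y|$, and its height is at least $c\gamma$. Put $\beta=1/(q+1)$ and $\bar u=u(y)/u(z)$. Proposition 5.2 and (5.5) give
$$(1-f/u)_+\le\gamma\le L^C\delta\,\Big(\frac{\Xi}{\bar u\,\lambda^dR}\Big)^\beta.\tag{5.9}$$

**Step 5: the loss along a segment.** The definition of $q$ gives
$$d\beta<2,\qquad\frac{1-\beta}\kappa+1\ge d-\beta,\qquad\beta\ge\beta':=\frac1{d+1}.$$
We distinguish three cases.

*Case 1: $v(y_0)\le v(z)$.* Let $\bar\sigma_\lambda=\sigma(y_\lambda)/\sigma(z)\le\bar\sigma_0+\lambda$. By (5.2), $\bar u\lambda^d\ge(\lambda/\bar\sigma_\lambda)^d$. This is at least $(2L)^{-d}$ when $\lambda\ge\bar\sigma_0/L$. For smaller $\lambda$, (5.1) gives $p(y_\lambda)\asymp p(y_0)$, and $\lambda^{1-d\beta}$ is integrable at zero. Therefore
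$$\int(\bar u\lambda^dR)^{-\beta}\,dm\le L^C\int dm.\tag{5.10}$$

In the remaining cases put $H=(v(y_0)-v(z))/\sigma(z)\in(0,e^{CL}]$ and $h=(1-\lambda)H$. Then
$$\bar u=\psi(h),\qquad p(y_\lambda)=p(z)\frac{\psi(h)}{1+\kappa h},\qquad\int dm\ge cp_*(1+H)^{-d}.$$
For $\beta''\in\{\beta,\beta'\}$ we also have
$$\int_0^1(1+h)^{-d}\lambda^{1-d\beta''}(1-\lambda)^{d-1}\,d\lambda\le CL(1+H)^{-d}.\tag{5.11}$$
Since $f\ge cu_*$ on $\pi(z_0+M)$, we can fix $C_2$ such that $f/u\ge2$ at every point over this set with $h\ge C_2/4$. Call the segment *steep* if $H\ge C_2$ and $\pi y_\lambda-\pi z\in\pi M/4$ at $h=C_2$.

*Case 2: the segment is not steep.* Then $R\ge c(1+h)$. By (5.3) with $N=d-\beta$,
$$\psi(h)^{1-\beta}(1+\kappa h)^{-1}R^{-\beta}\le C(1+h)^{-d}.$$
So (5.10) follows from (5.11).

*Case 3: the segment is steep.* Since $\gamma\le1$ and $\delta\le C$, (5.9) implies $\gamma\le L^C(\Xi/(\bar u\lambda^d))^{\beta'}$. By (5.3) with $N=d$,
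$$\psi(h)^{1-\beta'}(1+\kappa h)^{-1}\le C(1+h)^{-d}.$$
By (5.11), the loss on the segment is at most $L^C\Xi^{\beta'}p_*H^{-d}$. The part with $C_2/4\le h\le C_2/2$ contributes at least $cp_*H^{-d}$ to the gain.

Integrating the three cases over the segments gives
$$J\le L^C\,\Xi^{\beta'}\big(\delta\mu(U)+G\big).\tag{5.12}$$

**Step 6: the gain.** Call $y\in U'$ *good* if $1-f/u\le\delta/L^2$ at $y$. The other points of $U'$ have measure at most $L^2J/\delta$. At a good point, $g-v\le C\delta\sigma(y)/L^2$.

Apply Lemma 5.1 with center $z_t$. For a good $y\in Z_j$ we have $T_jy\in U$. At $T_jy$, convexity of $g$ and (5.5) give
$$v-g\ge c\lambda_j\delta\sigma_*-C(1-\lambda_j)\delta\sigma(y)/L^2\ge c\delta\sigma(T_jy)/L.$$
So $f/u-1\ge c\delta/L$ there. Summing over the layers shows that the good points have measure at most $CL^2G/\delta$. Hence $\delta\mu(U)\le CL^2(G+J)$. For large $C_0$, (5.12) now gives $J\le G/2$, and so
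$$G-J\ge c\,\delta\mu(U)/L^2.\tag{5.13}$$

**Step 7: passing from $P$ to $Q$.** Let $d\nu=Q(dx)\,du/u$. Then $\mathcal L(w)-\mathcal L(\hat f)=\nu(U)-\mu(U)$.

For $-4L<j\le L$, tile $\mathbb R^{d+1}$ by half-open translates of $L^{-6}(\sigma_j/\sigma_*)M$. Keep the $N_j$ tiles that meet $U\cap Z_j$. On them, $|\log u-j|\le2$. By (5.6), the map $T_j$ with center $z_{t+\rho/2}$ sends their union into $U_{t+\rho}$. By Lemma 5.1 and (5.7), the union has measure at most $C\mu(U)$. We claim also that
$$N_j\le L^C\mu(U)/\mu_*.\tag{5.14}$$

If $e^j\ge u_*$, each tile has measure at least $L^{-C}\mu_*$ by (5.2), and (5.14) follows. Otherwise, use the homothety with the same center and ratio $\sigma_*/(L\sigma_j)$. By (5.6), it maps the tiles to disjoint translates of $L^{-7}M$ inside $U_{t+\rho}$. By (5.1), $p\ge cp_*$ on these translates. This proves (5.14).

Let $E$ be the intersection of a kept tile with $Z_j$. A supporting hyperplane of $M$ at $(0,\theta\sigma_*)$ gives an affine $\ell$ with $|v-\ell(x)|\le L^{-6}\theta\sigma_j$ on $E$. Thus $\log(u/\psi(\ell))$ ranges over an interval of length at most $\delta$ on $E$, and its level sets are hyperplanes.

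Slice a convex set $F\subset E\cap W_t$ by these hyperplanes. Apply (A2), with parameters $j+1$ and $\varepsilon'$, to the projections of the slices, and integrate. With $d\nu_j=(1\wedge e^{j+1}/f)\,d\nu$, this gives
$$\Big|\nu_j(F)-\int_F\frac{f\wedge e^{j+1}}u\,d\mu\Big|\le e^2\varepsilon'\mu(E)+\delta\eta\,\varepsilon'^{-q}.$$

Use this with $F=E\cap W_t$ and $F=E\cap\hat K$, subtract, and take $\varepsilon'=\delta/L^4$. Note that $\nu\ge\nu_j$, and that $(f\wedge e^{j+1})/u\ge(f/u)\wedge e$ on $Z_j$. Summing over all $E$ and all $j$,
$$\nu(U)-\mu(U)\ge G-J-\delta\mu(U)\big(CL^{-3}+L^C\Xi\big).$$
By (5.13) and (5.8), the right side exceeds $\eta$ when $C_0$ is large. This contradicts (A3). ∎

### 5.3. Proofs for Section 2

*Proof of Theorem 2.1.* The statement is affine invariant, so assume $\max f=1$. Since $D\le1$, we may assume $n\ge A$. Put
$$L_0=\lceil C\Lambda\tau\rceil,\qquad L=\lceil8\Lambda L_0\rceil,\qquad\Omega=\{f\ge e^{-L_0}\}.$$
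Then $|\Omega|\le e^L$. After a volume-preserving affine map, $\Omega$ lies in a ball of radius $e^{2L}$. By Lemma 6.2,
$$P(\Omega^c)\le C\sum_{j>L_0}j^de^{-j/\Lambda}\le\frac{e^{-\tau}}{2n}.$$
Together with Lemma 6.1, this gives an event of probability at least $1-e^{-\tau}$ on which the sample lies in $\Omega$ and (A2) holds with $Q=\mathbb Q_n$ and $\eta=L^C/n$. If the constant in $A$ is large, (5.4) then gives
$$|Q(F)-P(F)|\le L^{-3}\qquad\text{for all convex }F\subset\Omega.\tag{5.15}$$

We check (A1) and (A3) for $f1_\Omega$ and $\hat f=\hat f_n1_\Omega$. Normalizing a function cannot decrease $\mathcal L$, and neither can restricting it to $\Omega$. This gives (A3).

Suppose that $\max\hat f=e^T$ with $T\ge L$. Then $\int\log\hat f\,dQ\ge-L_0-1\ge-T/(4\Lambda)$. So the convex set $F=\{\hat f\ge e^{-T/(2\Lambda)}\}$ has $Q(F)\ge1/(6\Lambda)$, and $|F|\ge P(F)\ge1/(12\Lambda)$. But Lemma 6.2 gives $|F|\le e(2T)^de^{-T/(2\Lambda)}$, a contradiction. Hence $\hat f\le e^L$.

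Let $h=\hat f\vee e^{-2L}$ on $\Omega$. Both $\log h$ and $\log f$ are bounded by $2L$ in absolute value and have convex upper level sets. By (5.15) and (A3),
$$2\int_\Omega(\sqrt{hf}-f)\ge\int_\Omega f\log(h/f)\ge\int_\Omega(h-f)-CL^{-2}.$$
So $\int_\Omega(\sqrt h-\sqrt f)^2\le CL^{-2}$, which completes (A1).

Now let $n\varepsilon^qD(x,\varepsilon)\ge A$. The point $x$ is interior to the support, since otherwise cutting by a half-space would give $D=0$. Also $x\in\Omega$, since otherwise $D\le P(\Omega^c)$. Take $z$, $M$ and $m\ge cD/\Lambda$ from Lemma 6.3, and let $S$ be the affine map that multiplies $u$ by $e^{-\varepsilon}$. We claim that
$$S(z+M/2)\subset\hat K.\tag{5.16}$$
Suppose that $Sy\notin\hat K$ for some $y\in z+M/2$. Then a half-space disjoint from $\hat K$ contains half of $S(y+M/2)$. The part of this half that lies over $\Omega$ is a convex subset of $K^\varepsilon\setminus\hat K$ with measure at least $cm-1/n$. This contradicts Proposition 5.3. In particular, (5.16) gives $\hat f_n(x)\ge e^{-2\varepsilon}f(x)$.

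For the upper bound, let $\ell$ support $g$ at $x$, and put $\Delta=\ell-v$. We have $\Delta(z)\ge-\varepsilon\sigma(z)$, and $\Delta\le0$ on $z+M$. By symmetry, $\Delta\ge-2\varepsilon\sigma(z)$ on $z+M$. So $\Delta\ge-C\varepsilon\sigma(z)$ on $S(z+M/2)$.

If $\hat f_n(x)\ge e^\varepsilon f(x)$, the point $z^+$ over $x$ with $u=e^\varepsilon f(x)$ lies in $\hat K$, and $\Delta(z^+)\ge c\varepsilon\sigma(z)$. For a small constant $c'$, the set $(1-c')z^++c'S(z+M/2)$ then lies in $\hat K\cap\{\Delta>0\}$. This cap has height at least $\varepsilon$ and measure at least $cm$, contradicting Proposition 5.2. ∎

*Proof of Corollary 2.2.* Combine Theorem 2.1 with the last assertion of Lemma 6.3. ∎

*Proof of Theorem 2.3.* On the boundary of the support, cutting by a half-space shows that $\omega_s=\infty$. So let $x$ be interior. For $h\in\mathcal S_s$ with $h\le f$, write $\chi^2=\int(f-h)^2/f$. Then $1-\int h\le\chi$, and $h/\int h$ is within Hellinger distance $2\chi$ of $f$.

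We first show that
$$\omega_s(f,x)\ge c\Lambda^{-C}n^{-1/2}.\tag{5.17}$$
Normalize so that $f(0)=\max f=1$, and so that $\{f\ge1/e\}$ contains a ball of radius $r_0$ and lies within distance $2dr_0$ of the origin. The convex function $\phi(y)=\|y-x\|/(r_0+\|x\|)$ is at least $c$ on half of that ball, and $\phi\le C(1+g)$.

For $0<\zeta\le1$ let $h=\psi(g+\zeta\phi)$. Then $h(x)=f(x)$, and (5.1) gives $1-h/f\le C\zeta(1+\log(1/f))$. Summing Lemma 6.2 over levels gives $\int f\log^2f\le C\Lambda^C$ and $|\{f\ge1/e\}|\ge c\Lambda^{-C}$. Hence $\chi\le C\Lambda^C\zeta$ and $1-\int h\ge c\Lambda^{-C}\zeta$. Taking $\zeta=c\Lambda^{-C}n^{-1/2}$ and normalizing $h$ proves (5.17).

Let $\varepsilon_1=\max\{4\omega_s(f,x),n^{-1/2}\}\le C\Lambda^C\omega_s(f,x)$, and put $\varepsilon=C\Lambda A\varepsilon_1$, with $A$ as in Theorem 2.1. If $\varepsilon$ exceeds a small constant, the claim is trivial after enlarging $A$. Otherwise we have
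$$\varepsilon_1D(x,\varepsilon_1)\ge\frac{c}{\Lambda n}.$$
If this failed, the function $h$ of Lemma 6.3 would have $\chi\le n^{-1/2}/4\le\varepsilon_1/4$. Normalizing it would give $\omega_s(f,x)\ge\varepsilon_1/2$, which is false.

Since $D$ is nondecreasing in $\varepsilon$, it follows that $n\varepsilon D(x,\varepsilon)\ge A$. Theorem 2.1 with $q=1$ finishes the proof. ∎

*Proof of Corollary 2.4.* We have $f\in\mathcal P_{s_n}$ and $\omega_{s_n}\le\omega$. Apply Theorem 2.3 with $\Lambda=\tau=\log n$. ∎

*Proof of Proposition 2.5.* Let $B$ be the unit ball, and let $h$ be admissible in (1.1). For each $x$, we have $h\le h(x)$ on an open half-space whose boundary contains $x$. Hence $h\ge e^{-C/\sqrt n}f$ on $\frac34B$. If $h(x)\ge e^{C'/\sqrt n}f(x)$ for some $x\in\frac12B$, with $C'$ large, then $h\ge e^{C'/(4\sqrt n)}f$ on $\frac12(x+\frac34B)$. This violates the Hellinger constraint, and the first claim follows.

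There are at least $cn^{(d-1)/(d+1)}$ disjoint caps of $B$ with probability $1/n$. Each is empty with probability at least $1/4$. So with probability at least $1/7$, at least one eighth of them are empty. The convex hull of the sample then has probability at most $1-cn^{-2/(d+1)}$.

Suppose that $|\log(\hat f_n/f)|\le\varepsilon\le c$ on $\frac12B$. The inequality $\hat g(x)\ge2\hat g(x/2)-\hat g(0)$ gives $\hat f_n\le e^{C\varepsilon}f$ on $B$. An MLE is supported on the convex hull and integrates to one, so $\varepsilon\ge cn^{-2/(d+1)}$. ∎

### 5.4. Proof for Section 3

*Proof of Theorem 3.1.* Constants here depend on $d$ and $r$, and $r>2$. Write $x=(y,z)\in\mathbb R^2\times[-1,1]^{d-2}$. Define $w$ by $nw^{3/2}=n^{1/(7r)}$. On this set let $f_n=G^{-r}$, where
$$G(y,z)=c_n\big(1+(\|y\|-1)_+/w\big)$$
and $c_n\asymp1$ is the normalizing constant. Put
$$h(y)=1+3w-\|y\|,\qquad\Pi(z)=\prod_i(1-|z_i|),\qquad\mathcal R=\{h\ge w,\ h\Pi\ge2^{-d}w\}.$$

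Around a point of $\mathcal R$, take the box with radial half-width $ch$, tangential half-width $c\sqrt h$, and half-widths $1-|z_i|$ in the other coordinates. On this box $f_n\ge c$. So points of $\mathcal R$ have depth at least $ch^{3/2}\Pi\ge cw^{3/2}$.

Let $X=(Y,Z)$ be the observation with the largest $\|Y\|$, and put $t=\|Y\|-1$. Let $t_0=w(nw)^{1/(r-1)}$, so that $w\ll t_0\ll1$. For fixed $a>0$, the quantity $nP(\|y\|>1+at_0)$ converges to a positive constant times $a^{1-r}$. Hence, with probability at least $c$,
$$t_0\le t\le2t_0\quad\text{and}\quad Z\in[-\tfrac14,\tfrac14]^{d-2}.$$
On this event, suppose that $|\log(\tilde f_n/f_n)|\le1/10$ on $\mathcal R$. We derive a contradiction. Write $\tilde g=\tilde g_n$.

First, $\tilde g\ge cG$ everywhere. For $\|y\|\le1+2w$, use $\tilde g(y,z)\ge2\tilde g(y,z/2)-\tilde g(y,0)$. For larger $\|y\|$, use convexity on the segment from $(y/\|y\|,0)$ to $(y,z)$. Its point at radius $1+w$ lies in $\mathcal R$, and this gives $\tilde g(y,z)\ge c(\|y\|-1)/w$.

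Let $g_1$ be the largest closed convex minorant of $\tilde g$ with $g_1(X)\le\tilde g(X)/2$, and let $V=\{g_1<\tilde g\}$. Since $g_1\ge\tilde g/2$, optimality in (3.1) gives
$$\frac{ct}{nw}\le\frac{\tilde g(X)}{2n}\le C\int_VG^{1-r}.\tag{5.18}$$

Let $(y,z)\in V$ be interior to the convex hull of the sample, and let $\ell$ support $\tilde g$ there. Then $\ell(X)>\tilde g(X)/2$, since otherwise $\ell\le g_1$. Write
$$\ell(y',z')=a(\langle\vartheta,y'\rangle-1)+\langle b,z'\rangle+\ell_0,\qquad a\ge0,\quad\|\vartheta\|=1.$$
Since $\ell\le C$ on $\mathcal R$, we have $\ell_0+\|b\|_1/2\le C$. Therefore
$$at\ge a(\langle\vartheta,Y\rangle-1)\ge ct/w+\|b\|_1/4.$$
So $a\ge c/w$, $\ \langle\vartheta,Y\rangle>1$ and $\|b\|_1\le4at$. Now $\ell(y,z)\ge0$ gives $\langle\vartheta,y\rangle\ge1-Ct$. As $\|y\|\le\|Y\|=1+t$, the angle between $y$ and $Y$ is at most $C\sqrt t$.

We also have $h(y)\Pi(z)\le Cw$. Indeed, if $h\Pi\ge2w$, the disc of radius $h/2$ about $y$, at the same $z$, lies in $\mathcal R$. Then $ah\le C$, and so $h\le Cw$.

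These two restrictions on $V$, together with $r>2$, give $\int_VG^{1-r}\le C\sqrt t\,w(\log n)^d$. By (5.18),
$$n^{1/(6r)}\le\sqrt{t/w}\le Cnw^{3/2}(\log n)^d=Cn^{1/(7r)}(\log n)^d,$$
which is false for large $n$. ∎

## 6. Appendix

### 6.1. Discrepancy of convex sets

We use the following form of Bronshtein's (1976) theorem; see Dudley (2014, Section 8.4). Let $E\subset\mathbb R^d$ be an ellipsoid, $d\ge2$, and let $0<\delta\le1$. There are at most $\exp(C\delta^{-(d-1)/2})$ pairs $F^-\subset F^+\subset E$ with $|F^+\setminus F^-|\le\delta|E|$ such that every convex subset of $E$ lies between the two sets of some pair. For $d=1$, $C\delta^{-2}$ pairs suffice. In all cases the logarithm of the number is at most $C\delta^{-q}$.

**Lemma 6.1.** *Let $L\ge\log n$. Suppose that $\Omega$ lies in a ball of radius $e^{2L}$ and that $e^{-L}\le f\le1$ on $\Omega$. With probability at least $1-e^{-L}$, condition (A2) holds for $Q=\mathbb Q_n$ with $\eta=L^C/n$.*

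*Proof.* It suffices to treat $-L\le j\le0$ and $\varepsilon\ge1/n$. Enlarge $F$ by a ball of radius $e^{-CL}$, take a John ellipsoid, and round its parameters. This gives a fixed family of $e^{CL}$ ellipsoids such that every convex $F\subset\Omega$ lies in a member $E$ with $|E|\le C|F|+1/n$.

Fix $E$ and $j$, and put $m=e^j|E|$. Let $F_i^\pm$ be brackets for $F$ with $\delta=2^{-i}$. Consider the indicators of $F_0^\pm$ and the differences of indicators at consecutive levels, each multiplied by $1\wedge e^j/f$. At level $i$, these functions are bounded by one and have variance at most $C2^{-i}m$.

Apply Bernstein's inequality with a union bound over all $E$, all $j$, all $i\le CL$ and all such functions. With probability at least $1-e^{-L}$, every function at level $i$ has deviation at most
$$C\sqrt{\frac{2^{-i}m(2^{iq}+L)}n}+\frac{C(2^{iq}+L)}n.$$
For $2^{-i}\ge\varepsilon/(2L)$, this is at most $\varepsilon m/L^2+L^C\varepsilon^{-q}/n$.

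Sum these bounds up to the first level $I$ with $2^{-I}\le\varepsilon/L$. Passing from $F_I^\pm$ to $F$ costs at most $\varepsilon m/L$. The total is at most $C\varepsilon m/L+L^C\varepsilon^{-q}/n$, which proves (A2). ∎

### 6.2. Auxiliary convex analysis

**Lemma 6.2.** *Let $h\in\mathcal S_s$ be integrable, with maximum $h_*>0$. For $a\ge1$,*
$$|\{h\ge e^{-a}h_*\}|\le(ae^{\kappa a})^d\,|\{h\ge h_*/e\}|\le e\,(ae^{\kappa a})^d\,\frac{\int h}{h_*}.$$

*Proof.* The homothety centered at a mode, with ratio $(e^\kappa-1)/(e^{\kappa a}-1)\ge1/(ae^{\kappa a})$, maps the first set into the second. When $\kappa=0$, the ratio is $1/a$. The second inequality is Markov's. ∎

**Lemma 6.3.** *Let $f\in\mathcal P_s$, let $x$ be interior to its support, and let $0<\varepsilon\le c$. Let $z$ be the point over $x$ with $u(z)=e^{-\varepsilon}f(x)$. There is a symmetric convex body $M$ with $z+M\subset K_f$ and $u\asymp u(z)$ on $z+M$. There is also $h\in\mathcal S_s$ with $h\le f$ and $h(x)=e^{-\varepsilon}f(x)$ such that, with $m=p(z)|M|$,*
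$$cm\le D(x,\varepsilon)\le\int(f-h)\le C\Lambda m,\qquad\int\frac{(f-h)^2}f\le C\Lambda\varepsilon m.$$
*Moreover, $D(x,\varepsilon)\ge c\,\varepsilon^{d+1}\operatorname{depth}(x)/\Lambda$.*

*Proof.* Let $K'\subset\mathbb R^k$ be a convex body with the origin in its interior, and let $a$ be the centroid of its polar $K'^\circ$. Minkowski's inclusion $-(K'^\circ-a)\subset k(K'^\circ-a)$, read in terms of support functions, gives
$$K'\cap\{\langle a,\cdot\rangle\ge0\}\subset k\,(K'\cap-K').\tag{6.1}$$

For $y\in\mathbb R^{d+1}$, let $\xi(y)$ be its last coordinate divided by $\sigma(z)$. Apply (6.1) to
$$K'=(K_f-z)\cap\Big\{\xi\le\frac1{2(d+1)}\Big\}.$$
Put $M=K'\cap-K'$ and $S=(K_f-z)\cap\{\langle a,\cdot\rangle\ge0\}$. Scaling points of $S$ into $K'$ shows that
$$\xi\ge-\tfrac12\quad\text{and}\quad\|y\|_M\le C(1+\xi_+)\qquad\text{on }S.\tag{6.2}$$

If $S$ contained $(0,\sigma(z))$, then (6.2) would give $z-(0,c\sigma(z))\in K_f$. This is impossible for small $\varepsilon$. So $z+S=K_f\cap\{v\le\ell\}$ for an affine $\ell$, and we take $h=f\wedge\psi(\ell)$.

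Let $\ell_0$ support $g$ at $x$. The affine function $v-\ell_0$ is nonnegative on $z+M$ and is at most $\varepsilon\sigma(z)$ at $z$. Hence, at $z+y\in z+S$,
$$1-\frac uf\le\frac{v-g}\sigma\le\frac{\varepsilon(1+\|y\|_M)}{1+\kappa\xi}.$$
Also $p(z+y)=p(z)\psi(\xi)/(1+\kappa\xi)$. We have
$$\int(f-h)=\mu(z+S),\qquad\int\frac{(f-h)^2}f=2\int_{z+S}(1-u/f)\,d\mu.$$
Split $S$ dyadically in $1+\xi_+$ and use (6.2). The first quantity, and the second divided by $\varepsilon$, are both at most
$$Cm\sum_{i\ge0}2^{i(d+2)}\,\frac{\psi(2^i)}{(1+\kappa2^i)^2}\le Cm\sum_{i\ge0}2^{-i/\Lambda}\le C\Lambda m.$$
Here we used (5.3) with $N=d+2+1/\Lambda$.

If $h'$ is admissible for $D(x,\varepsilon)$, then $z$ is not interior to $K_{h'}$. So $K_{h'}$ misses half of $z+M$, and $D\ge cm$.

For the last assertion, put $\xi(y)=(g(x+y)-g(x))/(1+\kappa g(x))$ for $y\in\mathbb R^d$, so that $f(x+y)=f(x)\psi(\xi)$. Apply (6.1) to $K'=\{\xi\le1/(2d)\}$, and let $N=K'\cap-K'$. By convexity of $\xi$, (6.2) holds with $N$ in place of $M$ on a half-space through the origin. Hence, by (5.3),
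$$\operatorname{depth}(x)\le Cf(x)|N|\sum_{i\ge0}2^{id}\psi(2^i)\le C\Lambda f(x)|N|.$$
On $x+\varepsilon N$ we have $f\ge e^{-\varepsilon/2}f(x)$. So (2.1) gives $D(x,\varepsilon)\ge c\varepsilon^{d+1}f(x)|N|$. ∎
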